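\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}
\usepackage[most]{tcolorbox}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Qn}{\mathbb{Q}_n}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\DeclareMathOperator{\tr}{tr}

\title{\Large Efficient Kaplan--Meier Estimation by Design:\\ Sharp Limits of Randomization for Time-to-Event Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A randomized trial can use baseline covariates when it assigns treatment or when it analyzes the data. For uncensored outcomes the two are interchangeable, since fine stratification makes the unadjusted estimator efficient. We determine how far this remains true for discrete time-to-event outcomes. Under censoring completely at random, we prove that the unadjusted Kaplan--Meier estimator has asymptotic variance at least $V+\sum_t(1-r_t)\Gamma_t$ under every regular design with a given allocation ratio, including response-adaptive designs. Here $V$ is the efficiency bound for covariate-adjusted estimators, $\Gamma_t$ is the variance caused by the prognosis of those who drop out at visit $t$, and $r_t$ is the fraction of patients whose visit $t$ can inform the randomization. Thus no stratification, matching or minimization scheme removes any of the dropout variance. Under a rank condition, we attain the bound with a design that has one interim look and slightly tilts the assignment probabilities of a vanishing fraction of patients. It needs no convergence rates and gives valid inference under misspecified working models. When censoring depends on covariates, Kaplan--Meier is ordinarily inconsistent. We characterize the allocations under which randomization can repair it, and show that the sharp bound is then $V+\sum_t(1/r_t-1)\Gamma_t$.
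\end{abstract}

{\small\textit{Keywords:} Covariate Adjustment, Time-to-event, Stratified Randomization, Adaptive Design, Efficiency Bounds, Dependent Censoring}

\section{Introduction}

Baseline covariates can improve the precision of a randomized trial in two places. They can enter the design, as in stratified randomization, or the analysis, as in covariate adjustment. The attraction of the first route is that the reported estimate remains the unadjusted one. For a time-to-event outcome, this is the pair of Kaplan--Meier (KM) curves that nearly every trial publishes.

The analysis route is well developed. Covariates correct chance imbalance between the arms, and they also recover information lost to censoring \citep{RR92,MT96,LT08}. Targeted minimum loss-based estimation (TMLE) obtains both gains \citep{Diaz19,Williams22}. \citet{Kim26} combine TMLE with stratified randomization for smooth functionals of discrete-time survival curves, assuming censoring completely at random. They report gains from both design and analysis, and remark that the design of a study can lessen violations of their censoring assumption. Two questions follow. How much of the gain from adjustment can randomization deliver by itself? Can randomization also protect against covariate-dependent censoring?

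Without censoring, the answer to the first question is all of it. \citet{Cyt21} and \citet{Bai23} show that fine stratification makes unadjusted estimators efficient, and \citet{Arm22} gives efficiency bounds that hold over general adaptive designs. With censoring, results are available for particular designs. Building on \citet{Bugni18}, \citet{Wang23} find the limit of KM under stratified and biased coin randomization. \citet{Chen26} treat rerandomization, and \citet{Zhai26} treat restricted mean processes under covariate-adaptive randomization. Response-adaptive designs have been used to learn a good allocation for an \emph{adjusted} estimator \citep{Zhang07,HHK11}, recently with censored outcomes \citep{Wang26}.

To our knowledge, the best precision that design can give to KM has not been determined. Nor is any design known that makes KM as precise as TMLE in the presence of dropout.

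\paragraph{Contributions and Organization:}
We answer both questions in the discrete-time setting of \citet{Kim26}. The answers depend on how much follow-up is seen before enrollment closes. Theorem~\ref{thm:lower} is a convolution theorem for KM over designs. It shows that randomization based on baseline data alone leaves an explicit efficiency gap. Theorem~\ref{thm:ccar} attains the bound by \emph{targeted randomization}, which deliberately unbalances the last few patients to offset earlier dropouts. When follow-up is short relative to accrual, plain KM then has the full efficiency of TMLE. Theorem~\ref{thm:car} attains the corresponding bound under covariate-dependent censoring, where the design must also remove a nonvanishing bias. Theorem~\ref{thm:minimax} gives a minimax bound that assumes neither regularity nor a limiting allocation.

Section~\ref{sec:methods} states these results, Section~\ref{sec:example} evaluates them in an example, and Section~\ref{sec:discussion} discusses their limitations. Proofs are in Appendix~\ref{app:proofs}.

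\section{Methods}\label{sec:methods}

\textbf{Setup:} Patients $i=1,\dots,n$ are numbered in order of enrollment and followed at visits $t=1,\dots,T$. Their full data $(X,Y(0),Y(1),C(0),C(1))$ are i.i.d.\ from $P$. The covariate $X$ is Euclidean and includes a stratum label $W$ with finitely many values, each of positive probability. The event time $Y(a)$ lies in $\{1,\dots,T+1\}$, where $T+1$ means no event. The last visit attended, $C(a)$, lies in $\{0,\dots,T\}$. The event and dropout hazards are
\begin{align*}
h_t(a,x)&=\pr[Y(a)=t\mid Y(a)\ge t,X=x],\\
q_t(a,x)&=\pr[C(a)=t-1\mid C(a)\ge t-1,X=x].
\end{align*}
We use the following \textbf{Identification Assumptions.}
\begin{enumerate}[label=\bfseries(Id\arabic*),leftmargin=*,itemsep=0pt]
\item \textbf{Consistency.} We observe $O=(X,A,U,\delta)$, with $U=\min\{Y(A),C(A)\}$ and $\delta=\I{Y(A)\le C(A)}$.
\item \textbf{Positivity.} $\rho\le h_t\le1-\rho$ and $q_t\le1-\rho$ for some $\rho>0$.
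\item \textbf{Censoring at random.} $C(a)\perp Y(a)\mid X$.
\item \textbf{Censoring completely at random.} In addition, $q_t(a,x)$ does not depend on $x$.
\end{enumerate}
Assumptions (Id1)--(Id3) hold throughout. We impose (Id4) only where stated.

Let $K_t=\I{U=t-1,\delta=0}$ indicate dropout just before visit $t$, and let $L_t=\I{U=t,\delta=1}$ indicate an event. We call $(K_t,L_t)$ \emph{step $t$} of follow-up. Put $I_t=\I{U\ge t}$ and $R_t=K_t+I_t$, and define the residuals
\[
M_t=L_t-h_t(A,X)I_t,\qquad M^C_t=K_t-q_t(A,X)R_t .
\]
Write $G_t=\prod_{u\le t}(1-q_u)$, $S(t,a,x)=\prod_{u\le t}\{1-h_u(a,x)\}$ and $S(t,a)=\E[S(t,a,X)]$. Let $\bar h_t(a)$ be the hazard of $S(\cdot,a)$.

The estimand is $\theta=g(S)\in\R^d$. The function $g$ is continuously differentiable on pairs of curves with hazards in $(0,1)$. Examples are the risk difference, restricted mean survival time, risk ratio, odds ratio and win ratio up to visit $T$, and the curves themselves. \emph{The estimator is always the unadjusted one}: $\hat\theta$ is $g$ of the two KM curves. We write $\hat\theta=\Psi(\Qn)$, where $\Qn$ is the empirical law of the finite-valued variable $(A,U,\delta)$, and set it to zero when undefined.

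\paragraph{Designs.}
Fix integers $n\ge n_1\ge\dots\ge n_T\ge0$ with $n_t/n\to r_t$. Step $t$ of patient $i$ is \emph{readable} if $i\le n_t$. A \emph{design with profile $r$} chooses each $A_i$ as a function of $X_1,\dots,X_n$, an independent random element $\xi$, and the assignments and readable steps of earlier patients. Stratification, matching, minimization and rerandomization all have $r=0$. If accrual is uniform over a period $\alpha$ and visit $t$ occurs at time $\tau_t$ after entry, the largest feasible profile is $r_t=(1-\tau_t/\alpha)_+$.

An \emph{allocation} is a measurable function $\pi(x)\in[0,1]$. It is \emph{interior} if it is bounded away from $0$ and $1$. Write $\pi_1=\pi$ and $\pi_0=1-\pi$. A design has \emph{limiting allocation} $\pi$ if
\begin{equation}\label{eq:alloc}
\frac1n\sum_{i\le un}\{A_i-\pi(X_i)\}f(X_i)=o_P(1)\quad\text{for all $u\in[0,1]$ and bounded $f$.}
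\end{equation}
We write $\E_\pi$ and $\V_\pi$ for moments when $\pr[A=1\mid X]=\pi(X)$, and $Q_\pi$ for the resulting law of $(A,U,\delta)$. We call $\pi$ \emph{neutral} if $0<\E[\pi(X)]<1$ and $\Psi(Q_\pi)=\theta$, so that KM has no asymptotic bias. Under (Id4), every constant in $(0,1)$ is neutral.

\paragraph{Influence functions.}
Fix an interior $\pi$, and define
\begin{align*}
\ell_a(y)&=\sum_t\frac{\partial g}{\partial S(t,a)}\{\I{y>t}-S(t,a)\},\\
\mu_t(a,x)&=\E[\ell_a(Y(a))\mid Y(a)\ge t,X=x].
\end{align*}
The efficient influence function is $\phi=\sum_{t=0}^T\phi_t$, where
\begin{equation}\label{eq:eif}
\phi_0=\mu_1(1,X)+\mu_1(0,X),\qquad \phi_t=\frac{\ell_A(t)-\mu_{t+1}(A,X)}{\pi_A(X)G_t(A,X)}M_t .
\end{equation}
Its covariance $V_\pi$ is the limiting covariance of an efficient TMLE. The KM influence function $\psi(A,U,\delta)$ is the gradient of $\Psi$ at $Q_\pi$, with $\Psi$ extended to be invariant under rescaling of its argument.

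The \emph{step-$t$ increment} of a function of $O$ is the change in its conditional mean when step $t$ is added to $(X,A)$ and the earlier steps. For a bounded function it has the form $\gamma(A,X)M_t+\gamma^C(A,X)M^C_t$ with bounded coefficients. Let $\Delta_t$ be the step-$t$ increment of $\psi-\phi$, and let $\Delta_0=\E[\psi-\phi\mid A,X]$. Then $\psi=\phi+\sum_{t=0}^T\Delta_t$. Our results are stated in terms of
\begin{gather*}
\Gamma_t=\V_\pi[\Delta_t]\quad(1\le t\le T),\\
b(x)=\E[\psi\mid A=1,X=x]-\E[\psi\mid A=0,X=x],\qquad B=\E[b(X)b(X)^\top],
\end{gather*}
all of which depend on $\pi$. The vector $b(x)$ measures how far KM moves when a patient with covariates $x$ is treated instead of given control.

Under (Id4) with constant $\pi$, these quantities are explicit (Lemma~\ref{lem:decomp}). With $\bar\mu_t(a)=\E[\ell_a(Y(a))\mid Y(a)\ge t]$, we have $\Delta_0=(A-\pi)b(X)$ and $\Delta_t=c_t(A,X)M^C_t$, where
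\begin{gather}
b(x)=\frac{\mu_1(1,x)}{\pi}-\frac{\mu_1(0,x)}{1-\pi},\qquad
c_t(a,x)=-\frac{\mu_t(a,x)-\bar\mu_t(a)}{\pi_aG_t(a)},\label{eq:bc}\\
\Gamma_t=\sum_{a=0}^1\frac{q_t(a)S(t-1,a)}{\pi_aG_t(a)}\,\V[\mu_t(a,X)\mid Y(a)\ge t].\label{eq:gamma}
\end{gather}
So $\Gamma_t\ne0$ whenever some arm has dropout at step $t$ and $X$ is still prognostic for the estimand among its survivors.

\subsection{What Randomization Cannot Do}

A design that reads outcomes could steer KM toward a preassigned number, and would appear perfect when that number is the truth. As in classical efficiency theory, we exclude this by considering local alternatives.

A \emph{direction} $s$ consists of bounded functions $\gamma_0(x)$, $\gamma_t(a,x)$ and $\gamma_t^C(a,x)$, with $\E[\gamma_0(X)]=0$. Under $P_{n,s}$, the law of $X$ has density $1+\gamma_0/\sqrt n$ relative to $P$, and the hazards are
\[
h_t+h_t(1-h_t)\gamma_t/\sqrt n,\qquad q_t+q_t(1-q_t)\gamma_t^C/\sqrt n .
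\]
We identify $s$ with its score $\sum_{t=0}^Ts_t$, where $s_0=\gamma_0$ and $s_t=\gamma_tM_t+\gamma_t^CM_t^C$. In an \emph{(Id4)-direction}, $\gamma_t^C$ does not depend on $x$. A design is \emph{regular} along a set of directions if $\sqrt n\{\hat\theta-\theta(P_{n,s})\}$ has the same limit law $\mathcal L$ under $P_{n,s}$ for every $s$ in the set.

\begin{theorem}[Efficiency Bound for Kaplan--Meier over Designs]\label{thm:lower}
Consider any design with profile $r$ and interior limiting allocation $\pi$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that (Id4) holds, $\pi$ is constant, and the design is regular along all (Id4)-directions. Then, for some probability law $\nu$,
\[
\mathcal L=\N\Big(0,\ V_\pi+\sum_{t=1}^T(1-r_t)\Gamma_t\Big)*\nu .
\]
\item Suppose that the design is regular along all directions. Then $\pi$ is neutral, $\Gamma_t=0$ whenever $r_t=0$, and, for some probability law $\nu$,
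\[
\mathcal L=\N\Big(0,\ V_\pi+\sum_{t:\,r_t>0}\frac{1-r_t}{r_t}\Gamma_t\Big)*\nu .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:lower}. With $r=0$, part (a) says that designs using only baseline data retain all of $\sum_t\Gamma_t$. This is compatible with \citet{Bai23}. Applied to the response $(U,\delta)$, their bound concerns a model that does not restrict how censoring relates to $X$, and so omits the information that TMLE recovers. Part (b) covers covariate-dependent censoring. Its penalty is larger because the design must estimate, from the readable steps, the bias that the unread steps will cause.

\subsection{Targeted Randomization}

We now assume (Id4), fix a constant $\pi\in(0,1)$, and attain the bound in part (a). Let $m=\lceil n^{3/4}\rceil$ and $N=n-m$. The design has one look, after patient $N$ is randomized. We take $n_t\le N$ to be the number of patients whose step $t$ is known at that time. In the accrual example above, looking $m=o(n)$ patients before the end does not change $r$.

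\begin{tcolorbox}[breakable,title=Targeted randomization for the Kaplan--Meier estimator]
\begin{enumerate}[leftmargin=*,itemsep=2pt]
\item Assign patients $1,\dots,N$ by stratified randomization with target $\pi$.
\item Obtain working models $\hat b$ and $\hat c_t$, for example by inserting any hazard learner into \eqref{eq:bc}. They may be fixed in advance, or trained on the readable data of the first $k=o(n)$ patients. Below, $\E_N$ is the average over $k<i\le N$.
\item For each $t$ and $a$, consider the patients with $k<i\le n_t$, $A_i=a$ and $R_{it}=1$. Let $\hat q_t(a)$ and $\bar c_t(a)$ be their averages of $K_t$ and $\hat c_t$, with empty averages equal to zero. Compute $D=\sum_{k<i\le N}\hat d_i$, where
\[
\hat d_i=(A_i-\pi)\hat b(X_i)+\sum_{t:\,i\le n_t}\{\hat c_t(A_i,X_i)-\bar c_t(A_i)\}\{K_{it}-\hat q_t(A_i)R_{it}\}.
\]
\item Put $\hat B=\E_N[\hat b\hat b^\top]$ and $\lambda=-\hat B^{-1}D/m$, or $\lambda=0$ if $\hat B$ is singular. Treat each of the last $m$ patients independently with probability $\pi+\lambda^\top\hat b(X_i)$, truncated to $[0,1]$.
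\item At the end of the trial, report the unadjusted $\hat\theta$ from all $n$ patients.
\item Let $\hat\psi$ be the gradient of $\Psi$ at $\Qn$, and put
\[
\hat\chi_i=\hat\psi_i-\frac{\E_N[(A-\pi)\hat\psi\,\hat b^\top]}{\pi(1-\pi)}\hat B^{-1}\hat d_i .
\]
Let $\hat e(w)$ be the treated minus control mean of $\hat\chi$ in stratum $w$. Estimate the asymptotic covariance by
\[
\hat\Omega=\E_N[\hat\chi\hat\chi^\top]-\pi(1-\pi)\E_N[\hat e(W)\hat e(W)^\top].
\]
\end{enumerate}
\end{tcolorbox}

The guarantees for this procedure rest on two assumptions. Norms $\|\cdot\|$ are $L^2$ norms, summed over arms and visits where needed.
\begin{enumerate}[label=\bfseries(A\arabic*),leftmargin=*]
\item \textbf{Strong balance.} The first $N$ assignments depend only on $W_1,\dots,W_N$ and $\xi$. For every stratum $w$ and sequence $j_n\le N$, we have $\sum_{i\le j_n}(A_i-\pi)\I{W_i=w}=o_P(\sqrt n)$. Stratified permuted blocks are an example.
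\item \textbf{Convergence of the working models.} With probability tending to one, $\hat b$ and $\hat c_t$ are bounded by a constant. They converge in $L^2$, in probability, to nonrandom and possibly misspecified limits. Let $\tilde b$ be the first limit, and let $\tilde c_t$ be the second minus its mean given $A$ and $R_t=1$. The matrix $\tilde B=\E[\tilde b\tilde b^\top]$ is nonsingular.
\end{enumerate}

\begin{theorem}[Model-Robust and Efficient Inference by Design]\label{thm:ccar}
Assume (Id4), (A1) and (A2), and let $H=\E[b\tilde b^\top]\tilde B^{-1}$.
\begin{enumerate}[label=(\alph*)]
\item The last $m$ assignment probabilities are uniformly $\pi+O_P(n^{-1/4})$. Moreover, $\sqrt n(\hat\theta-\theta)\rightsquigarrow\N(0,\Omega)$ and $\hat\Omega\to\Omega$ in probability, where
\begin{align*}
\Omega={}&V_\pi+\sum_t(1-r_t)\Gamma_t\\
&+\pi(1-\pi)\E\big[\V[b-H\tilde b\mid W]\big]+\sum_tr_t\V_\pi[(c_t-H\tilde c_t)M_t^C].
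\end{align*}
\item If $\tilde b=b$ and $\tilde c_t=c_t$, the design is regular along all (Id4)-directions and attains the bound of Theorem~\ref{thm:lower}(a).
\item If $r_T>0$, there is a single learner, trained within the trial, for which (A2) and the conclusion of (b) hold at every $P$ satisfying (Id1)--(Id4) with $B$ nonsingular.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{pf:ccar}. The vector $D/n$ estimates the part of the difference between KM and the efficient estimator that is already visible. If the treated arm has lost unusually healthy patients, it receives slightly more healthy patients at the end. Since $D$ has order $\sqrt n$, a small closing cohort can cancel it while adding negligible noise.

Biasing a coin according to covariates is classical \citep{PS75,Atk82}, but those designs aim at balance, whereas Step 4 aims at a particular nonzero imbalance. Step 4 also resembles the targeting of an estimated propensity score along a clever covariate \citep{vdL14}. Here the actual assignment probability is changed and the estimator is left alone.

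\subsection{Covariate-Dependent Censoring}

We now drop (Id4). A constant allocation will usually not be neutral, so the design starts from an estimate of one that is.
\begin{enumerate}[label=\bfseries(A\arabic*),leftmargin=*,start=3]
\item \textbf{Pilot estimates.} A pilot study, independent of the trial, supplies $\hat h$, $\hat q$, an allocation $\hat\pi$, and estimates $\hat S$ of $S$ and $\hat Q$ of $Q_{\hat\pi}$. The hazards obey the bounds in (Id2), and $\hat\pi$ is interior, with fixed constants. The allocation is neutral for the fitted model: $\Psi(\hat Q)=g(\hat S)$. Finally, $\|\hat\pi-\pi\|=o_P(1)$ and
\[
\epsilon_n:=\|\hat h-h\|+\|\hat q-q\|+|\hat S-S|+|\hat Q-Q_{\hat\pi}|=o_P(n^{-1/4}).
\]
\end{enumerate}
We regard the pilot as part of $\xi$. If it has $o(n)$ patients, drawing it from $P_{n,s}$ instead of $P$ changes its law by $o(1)$ in total variation, so no limit below is affected.

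Let $\hat\psi$ now be the gradient of $\Psi$ at $\hat Q$, and let $\hat\phi$ be \eqref{eq:eif} evaluated at the pilot estimates. Compute $\hat\Delta_0,\dots,\hat\Delta_T$ and $\hat b$ from $\hat\psi$ and $\hat\phi$, taking conditional means under $(\hat h,\hat q)$. Treat the first $N$ patients independently with probability $\hat\pi(X_i)$. With $n_0=N$, apply Steps 4 and 5 using $k=0$, $\hat\pi(X_i)$ in place of $\pi$, and
\begin{equation}\label{eq:Dcar}
D=\sum_{t=0}^T\frac n{n_t}\sum_{i\le n_t}\hat\Delta_t(O_i).
\end{equation}

\begin{theorem}[Removing Censoring Bias by Design]\label{thm:car}
Let $\pi$ be an interior neutral allocation with $B$ nonsingular. Assume (A3), $r_T>0$, and that $g$ is twice continuously differentiable. Then the design above is regular along all directions, and
\[
\sqrt n(\hat\theta-\theta)\rightsquigarrow\N\Big(0,\ V_\pi+\sum_{t=1}^T\frac{1-r_t}{r_t}\Gamma_t\Big).
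\]
\end{theorem}

The proof is in Appendix~\ref{pf:car}. This is the bound of Theorem~\ref{thm:lower}(b). The dependence of censoring on $X$ is fixed here and does not shrink with $n$. When every $r_t=1$, KM attains $V_\pi$, and one may then minimize over neutral allocations. The next result shows that no other design improves on this minimum.

For an allocation that need not be interior, define, with $0/0=0$,
\begin{gather*}
\tr V_\pi=\E|\phi_0|^2+\sum_a\E\Big[\frac{\sigma_a^2(X)}{\pi_a(X)}\Big],\\
\sigma_a^2(x)=\sum_t\frac{S(t-1,a,x)\,h_t(a,x)\{1-h_t(a,x)\}}{G_t(a,x)}\,|\ell_a(t)-\mu_{t+1}(a,x)|^2 .
\end{gather*}
This agrees with \eqref{eq:eif} for interior $\pi$. Let $v^*=\inf\{\tr V_\pi:\pi\text{ neutral}\}$, with $\inf\emptyset=\infty$.

\begin{theorem}[Minimax Bound over Arbitrary Designs]\label{thm:minimax}
Consider any design that, with probability tending to one, gives each arm at least a fixed positive fraction of the patients. Then
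\[
\sup_{\mathcal I,\,z}\ \liminf_{n\to\infty}\ \max_{s\in\mathcal I}\ \E_{n,s}\big[\min\{z,\ n|\hat\theta-\theta(P_{n,s})|^2\}\big]\ge v^*,
\]
where $\mathcal I$ ranges over finite sets of directions and $z$ over positive numbers. If no neutral allocation exists, $\hat\theta$ is inconsistent.
\end{theorem}

The proof is in Appendix~\ref{pf:minimax}. Bounds for arbitrary estimators, such as that of \citet{Arm22}, minimize over all allocations. The effect of insisting on KM is to restrict the minimum to neutral ones.

\subsection{Functionals of the Survival Curve}

A design that attains one of our bounds for $\theta$ also attains it for every smooth function of $\theta$, by the delta method. One trial can therefore serve many estimands by targeting whole curves. It remains to say when the rank and neutrality conditions hold. Let $\beta_a(x)\in\R^T$ have coordinates
\[
\beta_{a,t}(x)=G_t(a,x)S(t-1,a,x)\{h_t(a,x)-\bar h_t(a)\}.
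\]

\begin{proposition}\label{prop:rank}
In (a)--(c), assume (Id4) and let $\pi\in(0,1)$ be constant.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $S(t,a,x)=\exp\{-\Lambda_{t,a}\eta(x)\}$, where $\eta(X)>0$ has infinite support. Then $B$ is nonsingular for the entire difference curve $\theta=S(\cdot,1)-S(\cdot,0)$, with or without a treatment effect. If the $2T$ numbers $\Lambda_{t,a}$ are distinct, $B$ is nonsingular for the pair of curves $\theta=S$.
\item Suppose that $u^\top b(X)=0$ almost surely. Under every design with limiting allocation $\pi$ and $\sqrt n$-consistent KM curves, $u^\top\hat\theta$ has asymptotic variance $u^\top(V_\pi+\sum_t\Gamma_t)u$.
\item Suppose that $B$ is nonsingular. Replace $q$ by any covariate-dependent hazard that is uniformly close enough to it. The new law has an interior neutral allocation with $B$ nonsingular.
\item Let $\theta=S$, and do not assume (Id4). An interior neutral allocation with $B$ nonsingular exists if and only if
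\begin{equation}\label{eq:criterion}
\E\big[\max\{u_0^\top\beta_0(X),\,u_1^\top\beta_1(X)\}\big]>0\quad\text{for all }(u_0,u_1)\ne0 .
\end{equation}
In that case the infimum of $\tr V_\pi$ over such allocations is $v^*$. If the expectation is negative for some $(u_0,u_1)$, no neutral allocation exists.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{pf:rank}. For a scalar estimand, the rank condition says only that $b$ is not identically zero, and part (b) shows that it cannot be dropped. Under \eqref{eq:criterion} and with every $r_t=1$, Theorems~\ref{thm:car} and~\ref{thm:minimax} identify $v^*$ as the exact infimum, over designs, of the local minimax risk of the two KM curves.

\section{A Worked Example}\label{sec:example}

The numbers in this section are evaluations of the limiting formulas. Take $T=1$ and two equally common prognostic groups, with survival probabilities $0.8$ and $0.2$ under either treatment. The estimand is the risk difference.

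\paragraph{Censoring completely at random.}
Let $\pi=1/2$, and let each patient drop out with probability $q=0.4$. Then $V_\pi=0.64/(1-q)$, $\Gamma_1=0.36q/(1-q)$ and $\V_\pi[\Delta_0]=0.36$. This gives the following asymptotic variances.
\begin{center}
\begin{tabular}{llr}
\toprule
Estimator & Randomization & Variance\\
\midrule
KM & Simple & 1.667\\
KM & Stratified on $X$ (optimal for $r_1=0$) & 1.307\\
KM & Targeted, $r_1=0.75$ & 1.127\\
KM & Targeted, $r_1=1$ & 1.067\\
Efficient TMLE & Simple or stratified & 1.067\\
\bottomrule
\end{tabular}
\end{center}
Even after stratifying on every covariate, KM needs $22.5\%$ more patients than TMLE. If $X$ explains a fraction $\kappa$ of the outcome variance, the variance ratio is $1+q\kappa/(1-\kappa)$, which is unbounded as $\kappa\to1$.

\paragraph{Covariate-dependent censoring.}
Now suppose that treatment retains $90\%$ of good-prognosis and $60\%$ of poor-prognosis patients, while control retains $75\%$ of each. Under 1:1 stratified randomization, KM converges to a spurious benefit of $0.06$. Treating $40\%$ of good-prognosis and $50\%$ of poor-prognosis patients is neutral, since completers then have prognosis odds $6:5$ in both arms. With $r_1=1$, targeted randomization around this allocation makes KM regular with variance $0.880$. Efficient TMLE under 1:1 allocation has variance $0.871$.

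\section{Discussion}\label{sec:discussion}

Covariate adjustment of a time-to-event outcome corrects both for who was assigned to each arm and for who left it. Stratification can perform only the first task. Randomization that responds to follow-up can perform the second, to an extent determined by $r$, and it can remove bias from covariate-dependent censoring. For trials that finish enrolling before much follow-up is seen, our lower bound is an argument for adjusted analyses such as that of \citet{Kim26}: no regular randomization scheme with the same allocation ratio substitutes for them.

Several limitations remain. The results are first-order, and we have not studied finite-sample performance. A nearly singular $B$ requires large tilts, and a poor working model can increase the variance in Theorem~\ref{thm:ccar}. The interim look uses treatment labels, so it must be run by an unblinded party or an automated system. Our model gives each patient $T$ planned visits and reveals dropout as it occurs. It does not cover continuous time, administrative censoring known at entry, or censoring that is informative given $X$.

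\clearpage
\appendix
\begin{center}\textbf{\large Supplementary Materials}\end{center}

\section{Proofs}\label{app:proofs}

\subsection{Helper Quantities and Lemmas}

For a function $f(O)$, write $\bar f(a,x)=\E[f\mid A=a,X=x]$. Let $\mathcal E_n$ be the $\sigma$-field generated by $\xi$, all covariates, all assignments and all readable steps. We shall use the recursion
\begin{equation}\label{eq:rec}
\mu_t=h_t\ell_a(t)+(1-h_t)\mu_{t+1},\qquad \mu_{T+1}=\ell_a(T+1).
\end{equation}
Holding $\ell_a$ fixed, the derivative of $\mu_1(a,x)$ in $h_t(a,x)$ is $S(t-1,a,x)\{\ell_a(t)-\mu_{t+1}(a,x)\}$. By the chain rule, $\sqrt n\{\theta(P_{n,s})-\theta\}$ converges to
\begin{equation}\label{eq:deriv}
\dot\theta(s)=\E[\phi_0\gamma_0]+\sum_{t,a}\E\big[S(t-1,a,X)\{\ell_a(t)-\mu_{t+1}\}h_t(1-h_t)\gamma_t\big],
\end{equation}
where the functions are evaluated at $(a,X)$. This equals $\E_\pi[\phi s]$ for every interior $\pi$.

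The first lemma is the classical decomposition into treatment and censoring augmentation terms \citep{RR92,LT08}, written in our notation.

\begin{lemma}\label{lem:decomp}
Under (Id4) with constant $\pi$, we have $\psi-\phi=(A-\pi)b(X)+\sum_tc_tM_t^C$, and \eqref{eq:bc} and \eqref{eq:gamma} hold. Also $\E[c_t\mid A,R_t=1]=0$.
\end{lemma}

\begin{proof}
Under $Q_\pi$ the hazard in arm $a$ is $\bar h_t(a)$. Differentiating the product-limit formula gives
\[
\psi=\sum_t\frac{\ell_A(t)-\bar\mu_{t+1}(A)}{\pi_AG_t(A)}\{L_t-\bar h_t(A)I_t\}.
\]
Put $R_{T+1}=I_T-L_T$, so that $R_{t+1}=I_t-L_t$ for all $t$, and note that $R_1=G_0=1$. By \eqref{eq:rec},
\[
\{\ell_A(t)-\mu_{t+1}\}M_t=L_t\ell_A(t)+R_{t+1}\mu_{t+1}-I_t\mu_t .
\]
Divide by $G_t$, sum over $t$, and use $R_t/G_{t-1}-I_t/G_t=M_t^C/G_t$. This gives
\[
\pi_A\sum_{t\ge1}\phi_t=\sum_t\frac{L_t\ell_A(t)}{G_t}+\frac{R_{T+1}\ell_A(T+1)}{G_T}-\mu_1+\sum_t\frac{\mu_tM_t^C}{G_t}.
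\]
The same identity holds for $\pi_A\psi$ with $\bar\mu_t$ in place of $\mu_t$, and $\bar\mu_1=0$. Subtracting, and then subtracting $\phi_0$, gives the decomposition with \eqref{eq:bc}. Given $A=a$ and $R_t=1$, the law of $X$ is its law given $Y(a)\ge t$. This event has probability $\pi_aG_{t-1}(a)S(t-1,a)$, and on it $M_t^C$ is independent of $X$ with variance $q_t(1-q_t)$. The remaining claims follow.
\end{proof}

\begin{lemma}\label{lem:design}
Consider any design.
\begin{enumerate}[label=(\roman*)]
\item Given $\mathcal E_n$, the unread steps are independent across patients and follow the hazards $q$ and $h$.
\item For bounded $f$ and $j_n\le n$, we have $\sum_{i\le j_n}\{f(O_i)-\bar f(A_i,X_i)\}=O_P(\sqrt n)$. Under \eqref{eq:alloc}, if $j_n/n\to u$, then $n^{-1}\sum_{i\le j_n}f(O_i)\to u\E_\pi[f]$ in probability.
\item Assume \eqref{eq:alloc}. Let $f_0(X)$ be bounded with mean zero, and let $f_t,f_t'$ be bounded step-$t$ increments, possibly vector-valued. Then
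\[
\frac1{\sqrt n}\Big[\sum_if_0(X_i)+\sum_t\Big\{\sum_{i\le n_t}f_t(O_i)+\sum_{i>n_t}f_t'(O_i)\Big\}\Big]
\]
is asymptotically centered normal, with covariance
\[
\V[f_0]+\sum_t\{r_t\V_\pi[f_t]+(1-r_t)\V_\pi[f_t']\}.
\]
\item The likelihood ratio of the trial under $P_{n,s}$ to that under $P$ has bounded second moment. In particular, $P_{n,s}$ is contiguous to $P$. The log likelihood ratio is
\[
\frac1{\sqrt n}\sum_is(O_i)-\frac1{2n}\sum_i\overline{s^2}(A_i,X_i)+o_P(1).
\]
Under \eqref{eq:alloc}, the experiment that observes only $\mathcal E_n$ is locally asymptotically normal (LAN), with inner product $\langle s,s'\rangle=\E[s_0s_0']+\sum_tr_t\E_\pi[s_ts_t']$.
\end{enumerate}
\end{lemma}

\begin{proof}
Reveal $\xi$, then $X_1,\dots,X_n$ one at a time, and then the follow-up of patients $1,\dots,n$. The assignment $A_i$ is known before the follow-up of patient $i$ is revealed. By independence and (Id3), that follow-up has hazards $q(A_i,X_i)$ and $h(A_i,X_i)$. Given $\xi$ and the covariates, the probability of a complete record is thus a product of transition probabilities. The assignments depend only on the readable steps, so this product factors as asserted in (i).

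In this filtration the sums in (ii) and (iii) are martingales with bounded summands. This gives (ii). Increments from different steps are orthogonal given $(A,X)$, so \eqref{eq:alloc} makes the predictable covariance in (iii) converge to the stated matrix. The martingale central limit theorem gives (iii).

The likelihood ratio is exactly
\[
\prod_i\Big(1+\frac{\gamma_0(X_i)}{\sqrt n}\Big)\prod_{i,t}\Big(1+\frac{\gamma_t^CM_{it}^C}{\sqrt n}\Big)\Big(1+\frac{\gamma_tM_{it}}{\sqrt n}\Big).
\]
Each of its $(2T+1)n$ factors has conditional mean one and conditional second moment $1+O(1/n)$. This bounds the second moment. Expanding the logarithm and applying (ii) gives the stated expansion. The likelihood ratio for $\mathcal E_n$ omits the factors with $i>n_t$, so its LAN property follows in the same way from (ii) and (iii).
\end{proof}

We use the convolution theorem in the following form \citep[Theorem 3.11.2]{VW96}. In a LAN experiment, let $\chi$ be a vector whose coordinates are directions. Suppose that statistics $Z_n$ are such that $Z_n-\langle\chi,s\rangle$ has the same limit law under every direction $s$ in the span of those coordinates. Then this law is $\N(0,\langle\chi,\chi^\top\rangle)*\nu$ for some $\nu$.

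Finally, we record the effect of the closing cohort. Suppose that, given the data at the look, the last $m$ patients are i.i.d.\ with allocation $\pi'+\lambda^\top\hat b$. For any uniformly bounded $f$ determined at the look, Chebyshev's inequality gives
\begin{equation}\label{eq:closing}
\sum_{i>N}f(O_i)=m\E_{\pi'}[f]+m\E\big[\{\bar f(1,X)-\bar f(0,X)\}\hat b(X)^\top\big]\lambda+O_P(\sqrt m).
\end{equation}
Here and below, expectations of estimated functions are taken over a new observation.

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\subsubsection*{Splitting the error at the close of enrollment}
By Lemma~\ref{lem:design}(ii), $\Qn\to Q_\pi$ in probability. Regularity implies consistency, so $\pi$ is neutral. Let $\bar{\mathbb Q}_n=\E[\Qn\mid\mathcal E_n]$, always computed under the fixed law $P$. By Lemma~\ref{lem:design}(i), $\Qn-\bar{\mathbb Q}_n=O_P(n^{-1/2})$.

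The design may leave $\Qn$ much farther than $n^{-1/2}$ from $Q_\pi$, so we expand around $\bar{\mathbb Q}_n$. Write $\psi_t=\phi_t+\Delta_t$ for the step-$t$ increment of $\psi$. Since the gradient of $\Psi$ is continuous at $Q_\pi$,
\begin{equation}\label{eq:split}
\sqrt n(\hat\theta-\theta)=Z_n+F_n+o_P(1),
\end{equation}
where
\[
Z_n=\sqrt n\{\Psi(\bar{\mathbb Q}_n)-\theta\},\qquad F_n=\frac1{\sqrt n}\sum_t\sum_{i>n_t}\psi_t(O_i).
\]
The statistic $Z_n$ is $\mathcal E_n$-measurable. By contiguity, \eqref{eq:split} also holds under every $P_{n,s}$.

\subsubsection*{The unread term}
Under $P_{n,s}$ and given $\mathcal E_n$, the vector $F_n$ is a sum of independent terms of size $O(n^{-1/2})$, one per patient. The likelihood ratio of step $t$ is $1+s_t/\sqrt n+O(1/n)$. Up to $O(n^{-1/2})$, the conditional mean and covariance of $F_n$ are therefore the conditional expectations of
\[
\frac1n\sum_t\sum_{i>n_t}(\psi_ts_t)(O_i)\qquad\text{and}\qquad\frac1n\sum_t\sum_{i>n_t}(\psi_t\psi_t^\top)(O_i).
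\]
These averages are bounded. By Lemma~\ref{lem:design}(ii) and contiguity, they and their conditional expectations converge in probability to
\[
\zeta(s)=\sum_t(1-r_t)\E_\pi[\psi_ts_t],\qquad \Sigma=\sum_t(1-r_t)\V_\pi[\psi_t].
\]
By the Lindeberg theorem, the conditional characteristic function of $F_n$ converges in probability to that of $\N(\zeta(s),\Sigma)$.

\subsubsection*{The readable term}
Let $\varphi$ be the characteristic function of $\mathcal L$. Condition on $\mathcal E_n$ in \eqref{eq:split} and use regularity. For every permitted direction $s$ and every $v\in\R^d$,
\[
\E_{n,s}\exp\big[\mathrm iv^\top\{Z_n-\dot\theta(s)+\zeta(s)\}\big]\to\varphi(v)\exp(v^\top\Sigma v/2).
\]
By L\'evy's continuity theorem, $Z_n-\{\dot\theta(s)-\zeta(s)\}$ has a limit law $\mathcal L'$ that does not depend on $s$, and $\mathcal L=\mathcal L'*\N(0,\Sigma)$. Thus, in the experiment $\mathcal E_n$, the statistic $Z_n$ is a regular estimator of
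\begin{equation}\label{eq:early}
\dot\theta(s)-\zeta(s)=\E[\phi_0s_0]+\sum_t\E_\pi\big[\{r_t\phi_t-(1-r_t)\Delta_t\}s_t\big].
\end{equation}

\emph{Part (a).} Use only directions with $\gamma^C=0$. By Lemma~\ref{lem:decomp}, $\Delta_t=c_tM_t^C$ is orthogonal to both $s_t$ and $\phi_t$. Hence \eqref{eq:early} equals $\langle\phi,s\rangle$. The convolution theorem gives $\mathcal L'$ a normal factor with covariance $\V[\phi_0]+\sum_tr_t\V_\pi[\phi_t]$. Adding $\Sigma=\sum_t(1-r_t)(\V_\pi[\phi_t]+\Gamma_t)$ proves (a).

\emph{Part (b).} Suppose that $r_t=0$ and that some coordinate of $\Delta_t$ is not almost surely zero. Take that coordinate as the direction $s$. Then $\langle s,s\rangle=0$, so the likelihood ratio of $\mathcal E_n$ tends to one, and $Z_n$ has the same limit under $P_{n,s}$ as under $P$. But \eqref{eq:early} is nonzero, and no probability law is invariant under a nonzero shift. Therefore $\Gamma_t=0$ whenever $r_t=0$.

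It follows that \eqref{eq:early} equals $\langle\chi,s\rangle$, where $\chi_0=\phi_0$, $\chi_t=\phi_t-(1/r_t-1)\Delta_t$ if $r_t>0$, and $\chi_t=0$ if $r_t=0$. The coordinates of $\chi$ are directions. So $\mathcal L$ has a normal factor with covariance $\langle\chi,\chi^\top\rangle+\Sigma$. A step with $r_t=0$ contributes $\V_\pi[\phi_t]$. For a step with $r_t>0$, the cross terms cancel, and its contribution is
\begin{equation}\label{eq:algebra}
r_t\V_\pi\Big[\phi_t-\frac{1-r_t}{r_t}\Delta_t\Big]+(1-r_t)\V_\pi[\phi_t+\Delta_t]=\V_\pi[\phi_t]+\frac{1-r_t}{r_t}\Gamma_t .
\end{equation}
Summing and adding $\V[\phi_0]$ proves (b). \qed

\subsection{Proof of Theorem \ref{thm:ccar}}\label{pf:ccar}

\subsubsection*{The first stage}
Let $\mathcal G$ be generated by $\xi$, the strata and assignments of the first $N$ patients, and the training data. Given $\mathcal G$, the observations with $k<i\le N$ are independent, with laws $P(\cdot\mid A_i,W_i)$.

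Let $f$ be a $\mathcal G$-measurable function with $\E_\pi[f\mid X]=0$. Then $\E[f\mid A,W]=(A-\pi)e_f(W)$, where $|e_f|$ is at most a constant times $\|f\|$. Assumption (A1) and the conditional Chebyshev inequality give, for $j_n\le N$,
\begin{equation}\label{eq:first}
\sum_{k<i\le j_n}f(O_i)=\|f\|\{O_P(\sqrt{j_n})+o_P(\sqrt n)\}.
\end{equation}
For nonrandom $f$, the same bound holds with $k=0$. In particular, the design has limiting allocation $\pi$. Also, for any bounded nonrandom $f$, splitting off the i.i.d.\ terms $\E_\pi[f\mid X_i]$ shows that $\sum_{i\le N}\{f(O_i)-\E_\pi f\}=O_P(\sqrt n)$.

Within each arm, the values $(\hat c_t-\bar c_t)R_t$ sum to zero over $k<i\le n_t$. So $D$ is unchanged if $\hat q_t$ is replaced by $q_t$. If $r_t>0$, then $\hat c_t-\bar c_t\to\tilde c_t$ in $L^2$. We apply \eqref{eq:first} separately to the estimation error of $\hat c_t$ times $M_t^C$, and to $\I{A=a}M_t^C$, which multiplies the error of $\bar c_t(a)$. If $r_t=0$, then $\bar c_t$ is bounded and \eqref{eq:first} makes the whole contribution of step $t$ equal to $o_P(\sqrt n)$. Treating $(A-\pi)(\hat b-\tilde b)$ in the same way, we obtain
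\[
D=\sum_{i\le N}d_i+o_P(\sqrt n),\qquad d_i=(A_i-\pi)\tilde b(X_i)+\sum_{t:\,i\le n_t}\tilde c_t(A_i,X_i)M_{it}^C .
\]
In particular, $D=O_P(\sqrt n)$.

\subsubsection*{The closing cohort}
Since $\hat B\to\tilde B$, we have $\lambda=O_P(\sqrt n/m)=O_P(n^{-1/4})$. With probability tending to one, no truncation occurs. Applying \eqref{eq:closing} to the indicators of the values of $(A,U,\delta)$ gives $\Qn-Q_\pi=O_P(n^{-1/2})$. Applying it to $\psi$ gives
\[
\sum_{i>N}\psi(O_i)=-\E[b\hat b^\top]\hat B^{-1}D+o_P(\sqrt n)=-HD+o_P(\sqrt n).
\]
By the delta method,
\begin{equation}\label{eq:chi}
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i\le N}\chi_i+o_P(1),\qquad \chi_i=\psi(O_i)-Hd_i .
\end{equation}

\subsubsection*{Asymptotic distribution}
By Lemma~\ref{lem:decomp},
\[
\chi_i=\phi(O_i)+(A_i-\pi)(b-H\tilde b)(X_i)+\sum_t\big(c_t-\I{i\le n_t}H\tilde c_t\big)(A_i,X_i)M_{it}^C .
\]
These terms are orthogonal under $\E_\pi$. Put $e(W)=\E[b-H\tilde b\mid W]$. Lemma~\ref{lem:design}(ii) then gives
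\begin{equation}\label{eq:second}
\frac1n\sum_{i\le N}\chi_i\chi_i^\top\to\Omega+\pi(1-\pi)\E[e(W)e(W)^\top].
\end{equation}
Following \citet{Bugni18}, write
\[
\chi_i=\E[\phi_0\mid W_i]+(A_i-\pi)e(W_i)+\{\chi_i-\E[\chi_i\mid A_i,W_i]\}.
\]
The first terms are i.i.d.\ and centered. The second terms sum to $o_P(\sqrt n)$ by (A1). Given the strata and assignments, the third terms are independent, bounded and centered. Their average conditional covariance converges to a constant, by (A1) applied at each $n_t$.

The normalized first and third sums thus converge jointly to independent normal vectors. Their covariances add to the limit in \eqref{eq:second} less the contribution $\pi(1-\pi)\E[ee^\top]$ of the second terms. The limit is therefore $\N(0,\Omega)$.

\subsubsection*{Consistent variance estimation}
We have $\hat\psi\to\psi$ uniformly and $\E_\pi[(A-\pi)\psi\mid X]=\pi(1-\pi)b(X)$. So the matrix multiplying $\hat d_i$ in Step 6 converges to $H$. If $r_t>0$, then $\hat q_t\to q_t$. If $r_t=0$, step $t$ affects only $o(n)$ bounded terms. By (A2) and the conditional Markov inequality, $\E_N|\hat\chi-\chi|^2=o_P(1)$. Hence $\hat e(w)\to e(w)$, and \eqref{eq:second} gives $\hat\Omega\to\Omega$. This proves (a).

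\subsubsection*{Efficiency}
In case (b), $H$ is the identity and $\chi_i=\phi(O_i)+\sum_{t:\,i>n_t}\Delta_t(O_i)$. Extending the sum in \eqref{eq:chi} to $i\le n$ changes it by $o_P(1)$. By Lemma~\ref{lem:design}(iii) and (iv), it is jointly asymptotically normal with the log likelihood ratio, and their covariance is
\[
\E_\pi[\phi s]+\sum_t(1-r_t)\E_\pi[c_t\gamma_t^C(M_t^C)^2].
\]
For an (Id4)-direction the sum vanishes, because $\E[c_t\mid A,R_t=1]=0$. Le Cam's third lemma and \eqref{eq:deriv} give regularity.

For (c), take $k=\lceil n^{3/4}\rceil$, so that $k\le n_T$ for large $n$. Within each arm, stratum and visit, regress $L_t$ on $X$ among the training patients with $I_t=1$. Use a nearest-neighbor rule whose number of neighbors tends to infinity and is a vanishing fraction of the sample. With suitable tie-breaking, such a rule is $L^2$-consistent for every i.i.d.\ law with Euclidean covariates and bounded response \citep{Stone77}.

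Given their number, which tends to infinity, these patients are i.i.d. By (Id2), their covariate law has a density bounded below relative to $P(\cdot\mid W=w)$. Hence $\|\hat h-h\|=o_P(1)$. The training KM estimates of $S$ and $G$ are also consistent, and give consistent estimates of $\ell_a$ and $\bar\mu_t$. The maps \eqref{eq:rec} and \eqref{eq:bc} are bounded and Lipschitz in these inputs when the marginal estimates are near their limits. So (A2) holds with $\tilde b=b$ and $\tilde c_t=c_t$. \qed

\subsection{Proof of Theorem \ref{thm:car}}\label{pf:car}

Condition on the pilot, so that the first $N$ observations are i.i.d.\ with allocation $\hat\pi$. The functions $\hat\psi,\hat\phi,\hat\Delta_t,\hat b$ are uniformly bounded with probability tending to one, and converge in $L^2$ to $\psi,\phi,\Delta_t,b$. By construction, $\sum_{t=0}^T\hat\Delta_t=\hat\psi-\hat\phi$.

\subsubsection*{Remainder term}
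Direct calculation gives
\[
\E_{\hat\pi}[\hat\phi]=\sum_a\E\Big[\hat\mu_1+\sum_t\frac{G_t}{\hat G_t}S(t-1,a,X)\{\hat\ell_a(t)-\hat\mu_{t+1}\}(h_t-\hat h_t)\Big].
\]
Replacing $G_t/\hat G_t$ by one costs $O_P(\epsilon_n^2)$, by the Cauchy--Schwarz inequality. By \eqref{eq:rec} for the fitted model,
\[
\{\hat\ell_a(t)-\hat\mu_{t+1}\}(h_t-\hat h_t)=h_t\hat\ell_a(t)+(1-h_t)\hat\mu_{t+1}-\hat\mu_t .
\]
The expression then telescopes to $\sum_a\E[\hat\ell_a(Y(a))]=\nabla g(\hat S)(S-\hat S)$. Taylor's theorem yields
\begin{equation}\label{eq:dr}
g(\hat S)+\E_{\hat\pi}[\hat\phi]-\theta=O_P(\epsilon_n^2)=o_P(n^{-1/2}).
\end{equation}
In particular, $\E_{\hat\pi}[\hat\phi]=O_P(\epsilon_n)$. Scale invariance of $\Psi$ makes $\hat\psi$ mean zero under $\hat Q$, so $\E_{\hat\pi}[\hat\psi]=O_P(\epsilon_n)$ too.

\subsubsection*{The closing cohort}
Write $f^\circ=f-\E_{\hat\pi}[f]$. From \eqref{eq:Dcar},
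\begin{equation}\label{eq:Dsplit}
D=n\E_{\hat\pi}[\hat\psi-\hat\phi]+\sum_{t=0}^T\frac n{n_t}\sum_{i\le n_t}\hat\Delta_t^\circ(O_i)=o_P(n^{3/4}).
\end{equation}
Since $\hat B\to B$, it follows that $\lambda=o_P(1)$. With probability tending to one there is no truncation.

Let $b'(x)$ be the difference between arms of the true conditional means of $\hat\psi$. The function $\hat b$ is the same difference under $(\hat h,\hat q)$, so $\|b'-\hat b\|=O_P(\epsilon_n)$. Also $\hat B=\E[\hat b\hat b^\top]+O_P(n^{-1/2})$. Thus $\E[b'\hat b^\top]\hat B^{-1}$ is within $o_P(n^{-1/4})$ of the identity. By \eqref{eq:closing} and \eqref{eq:Dsplit},
\begin{equation}\label{eq:cancel}
\sum_{i>N}\hat\psi(O_i)=m\E_{\hat\pi}[\hat\psi]-D+o_P(\sqrt n).
\end{equation}

\subsubsection*{Asymptotic distribution}
Applying \eqref{eq:closing} to indicators gives
\[
\Qn-\hat Q=O_P(\epsilon_n+n^{-1/2}+m|\lambda|/n)=o_P(n^{-1/4}).
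\]
A second-order expansion of $\Psi$ at $\hat Q$, with $\Psi(\hat Q)=g(\hat S)$, now shows that
\[
\hat\theta=g(\hat S)+\frac1n\sum_{i\le n}\hat\psi(O_i)+o_P(n^{-1/2}).
\]
Substitute \eqref{eq:cancel} and \eqref{eq:Dsplit}. The terms $\E_{\hat\pi}[\hat\psi]$ cancel, and \eqref{eq:dr} removes the other uncentered terms. Therefore
\[
n(\hat\theta-\theta)=\sum_{i\le N}\hat\psi^\circ(O_i)-\sum_{t=0}^T\frac n{n_t}\sum_{i\le n_t}\hat\Delta_t^\circ(O_i)+o_P(\sqrt n).
\]
By the conditional Chebyshev inequality, we may remove the hats from these centered functions and replace each $n/n_t$ by its limit. Since $\psi=\phi+\sum_{t=0}^T\Delta_t$ and $n/n_0\to1$, the terms $\Delta_0^\circ$ cancel. The functions $\phi$ and $\Delta_t$, $t\ge1$, have mean zero under every allocation. Adding the last $m$ patients back at a cost of $O_P(\sqrt m)$ gives
\[
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i\le n}\Big\{\phi(O_i)+\sum_{t=1}^T\Big(1-\frac{\I{i\le n_t}}{r_t}\Big)\Delta_t(O_i)\Big\}+o_P(1).
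\]
The design satisfies \eqref{eq:alloc}, because $\|\hat\pi-\pi\|=o_P(1)$ and $m=o(n)$. Lemma~\ref{lem:design}(iii) and \eqref{eq:algebra} give the stated normal limit. The weights on each $\Delta_t$ average to zero in the limit. So the limiting covariance with the log likelihood ratio is $\E_\pi[\phi s]=\dot\theta(s)$ for every direction, and Le Cam's third lemma gives regularity. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}\label{pf:minimax}

Let $\varepsilon>0$ be the guaranteed fraction in each arm. Let $\mathcal K$ be the set of neutral allocations with $\varepsilon\le\E[\pi(X)]\le1-\varepsilon$. The set of all allocations is weakly compact in $L^2$, and $\pi\mapsto Q_\pi$ is weakly continuous. By (Id2), $\Psi$ is continuous at $Q_\pi$ whenever $0<\E[\pi(X)]<1$. Hence $\mathcal K$ is weakly compact, and possibly empty. Fix a finite $v<v^*$.

\subsubsection*{One submodel for all neutral allocations}
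For a finite list $\mathbf s=(s^1,\dots,s^p)$ of directions, let $J(\pi)=\E_\pi[\mathbf s\mathbf s^\top]$. Let $\Theta$ be the matrix with columns $\dot\theta(s^j)$ and rows $\Theta_1,\dots,\Theta_d$, and put
\[
v_{\mathbf s}(\pi)=\tr\big[\Theta\{J(\pi)+\mathbf I\}^{-1}\Theta^\top\big]=\sum_{l=1}^d\sup_{u\in\R^p}\{2\Theta_lu-u^\top J(\pi)u-|u|^2\}.
\]
This function is weakly continuous in $\pi$ and does not decrease when the list is extended.

Given $\pi$, take as directions the $d$ coordinates of \eqref{eq:eif} with $\pi_a$ replaced by $\max(\pi_a,\eta)$. Multiply them by a large constant $c$, and in the $l$th supremum take $u$ to be the $l$th unit vector divided by $c$. Then \eqref{eq:deriv} gives
\[
v_{\mathbf s}(\pi)\ge\E|\phi_0|^2+\sum_a\E\Big[\frac{\sigma_a^2}{\max(\pi_a,\eta)}\Big]-\frac d{c^2}.
\]
The right side tends to $\tr V_\pi$ as $\eta\downarrow0$ and $c\to\infty$. So the open sets $\{v_{\mathbf s}>v\}$ cover $\mathcal K$. Concatenating the lists in a finite subcover gives a single list, fixed from now on, with $v_{\mathbf s}>v$ throughout $\mathcal K$.

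\subsubsection*{The allocations a design can realize}
Let $J_n=n^{-1}\sum_i\E[\mathbf s\mathbf s^\top\mid A_i,X_i]$, and let $\mathcal C$ be the compact convex set of pairs $(Q_\pi,J(\pi))$ as $\pi$ ranges over all allocations. We claim that the distance from $(\Qn,J_n)$ to $\mathcal C$ is $o_P(1)$.

By Lemma~\ref{lem:design}(ii), this pair equals $n^{-1}\sum_if(A_i,X_i)+o_P(1)$, where the bounded vector $f(a,x)$ collects the corresponding conditional means. For every unit vector $y$,
\[
\frac1n\sum_iy^\top f(A_i,X_i)\le\frac1n\sum_i\max_ay^\top f(a,X_i)\to\E\big[\max_ay^\top f(a,X)\big].
\]
The convergence is uniform in $y$, since the functions are uniformly Lipschitz. The limit is the support function of $\mathcal C$, which proves the claim.

Consequently, along any subsequence on which $\hat\theta$ is consistent, every weak limit $(Q,J)$ of $(\Qn,J_n)$ almost surely has the form $(Q_\pi,J(\pi))$ for some $\pi\in\mathcal K$. This proves the assertion about inconsistency. It also shows that any such limit satisfies
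\begin{equation}\label{eq:postvar}
\tr[\Theta(J+\mathbf I)^{-1}\Theta^\top]>v\quad\text{almost surely.}
\end{equation}

\subsubsection*{The Bayes risk}
Let $\mathcal R$ be the left side in the theorem, and assume that it is finite. Put $Z_n=\sqrt n(\hat\theta-\theta)$ and $\Xi_n=n^{-1/2}\sum_i\mathbf s(O_i)$. By a diagonal argument, there is a subsequence along which the truncated risk has limit superior at most $\mathcal R$, for every $z$ and every direction $u^\top\mathbf s$ with rational $u$.

Taking $u=0$ and $z$ large shows that $Z_n$ is tight along this subsequence. Pass to a further subsequence on which $(Z_n,\Xi_n,\Qn,J_n)\rightsquigarrow(Z,\Xi,Q,J)$ under $P$. Then \eqref{eq:postvar} holds.

By Lemma~\ref{lem:design}(iv), the likelihood ratios are uniformly integrable and converge jointly to $\mathsf L(u)=\exp(u^\top\Xi-u^\top Ju/2)$. So $\E[\mathsf L(u)]=1$ for all $u$. Letting $n\to\infty$ and then $z\to\infty$ gives
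\[
\E\big[\mathsf L(u)\,|Z-\Theta u|^2\big]\le\mathcal R
\]
for rational $u$, and hence for all $u$ by Fatou's lemma.

Integrate this inequality against the standard normal density in $u$. The weights define a joint probability law under which $u$, given $(Z,\Xi,J)$, is normal with covariance $(J+\mathbf I)^{-1}$. The conditional mean of $|Z-\Theta u|^2$ is at least the trace in \eqref{eq:postvar}. Hence $\mathcal R\ge v$, and we let $v\uparrow v^*$. \qed

\subsection{Proof of Proposition \ref{prop:rank}}\label{pf:rank}

\emph{Part (a).} A finite linear combination of distinct real exponentials, with coefficients not all zero, has finitely many zeros. By (Id2), $0<\Lambda_{1,a}<\dots<\Lambda_{T,a}$. For the difference curve, coordinate $t$ of $b$ is, up to an additive constant,
\[
e^{-\Lambda_{t,1}\eta}/\pi+e^{-\Lambda_{t,0}\eta}/(1-\pi).
\]
Given $u\ne0$, let $t$ be the last index with $u_t\ne0$. In $u^\top b$, the exponential with rate $\max_a\Lambda_{t,a}$ has a nonzero coefficient, because earlier indices have smaller rates. Since $\eta(X)$ has infinite support, $u^\top b$ is not almost surely zero. For $\theta=S$, each coordinate of $b$ is a constant plus a nonzero multiple of one $e^{-\Lambda_{t,a}\eta}$, and the same fact applies.

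\emph{Part (b).} The error of the KM hazard at $(t,a)$ is
\[
\frac{\sum_i\I{A_i=a}\{L_{it}-\bar h_t(a)I_{it}\}}{\sum_i\I{A_i=a}I_{it}}.
\]
This is $O_P(n^{-1/2})$ by assumption, and the denominator divided by $n$ has a positive limit. Hence $\hat\theta-\theta=n^{-1}\sum_i\psi(O_i)+o_P(n^{-1/2})$. Now $u^\top\psi=u^\top(\phi+\sum_tc_tM_t^C)$, so Lemma~\ref{lem:design}(iii) gives the claim.

\emph{Part (c).} Keep $b$ fixed at its original value, and consider $\Psi(Q_{\pi+\lambda^\top b})-\theta$ as a function of $\lambda$ and $q$. This function and its derivative in $\lambda$ are jointly continuous, with the supremum norm on $q$. At $\lambda=0$ and the original $q$, its value is zero and that derivative is $B$. The implicit function theorem gives a zero with $\lambda$ small for every nearby $q$. The resulting allocation is interior, and its matrix $B$ is nonsingular by continuity.

\emph{Part (d).} The hazard of arm $a$ under $Q_\pi$ equals $\bar h_t(a)$ exactly when $\E[\pi_a\beta_{a,t}]=0$. So, for $0<\E[\pi(X)]<1$, neutrality means that
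\[
z(\pi):=(\E[\pi_0\beta_0],\ \E[\pi_1\beta_1])=0 .
\]
At an interior neutral allocation, the influence function of that hazard is a positive multiple of $\I{A=a}\{L_t-\bar h_t(a)I_t\}$. Hazards and curves determine each other smoothly, so $b$ is an invertible linear image of $(-\beta_0,\beta_1)$. Thus $B$ is nonsingular exactly when no $(u_0,u_1)\ne0$ satisfies $u_0^\top\beta_0=u_1^\top\beta_1$ almost surely.

The range $\mathcal Z$ of $z$ is convex, and its support function is the expectation in \eqref{eq:criterion}. If this is negative somewhere, then $0\notin\mathcal Z$, and no allocation is neutral.

If \eqref{eq:criterion} holds, then $0$ is interior to $\mathcal Z$. For small $\eta>0$ there is then a $\pi'$ with $z(\pi')=-\eta z(1/2)$, and $\pi^\circ=(\pi'+\eta/2)/(1+\eta)$ is interior and neutral. An almost sure equality $u_0^\top\beta_0=u_1^\top\beta_1$ would confine $\mathcal Z$ to a hyperplane, so $B$ is nonsingular.

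Conversely, let $\pi$ be interior and neutral. The expectation in \eqref{eq:criterion} is at least $\sum_a\E[\pi_au_a^\top\beta_a]=0$. Equality forces $u_0^\top\beta_0=u_1^\top\beta_1$ almost surely, which a nonsingular $B$ excludes.

Finally, under \eqref{eq:criterion}, let $\pi$ be any neutral allocation and let $0<\eta<1$. The mixture $(1-\eta)\pi+\eta\pi^\circ$ is interior and neutral, with $B$ nonsingular. The trace of its efficient covariance is at most $\tr V_\pi/(1-\eta)$. So such allocations approach $v^*$. \qed

\end{document}
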